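# A Short Proof of the Tube Certificate for Robust Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Lakshmanan, Ackerman, Gahlawat, Pavone and Hovakimyan bounded the universal $\mathcal L_\infty$ gain of a geodesic tracking controller for control-affine systems. Their hypothesis is a pair of matrix inequalities in a uniformly bounded metric, imposed for all states, inputs and disturbances. This paper gives a shorter proof. The minimizing path is displaced by one Euler step, and each matrix inequality is evaluated on one explicit vector. No auxiliary flow, geodesic equation or Schur complement is needed. For continuously differentiable system data and a continuous differential gain, the bound holds along every absolutely continuous closed-loop solution, without the original cut-locus assumption. As in the original theorem, the existence of closed-loop solutions is presupposed.

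**Index Terms.** Contraction metrics, robust control, nonlinear systems, trajectory tracking.

## I. Introduction

A motion planner can guarantee safety under disturbances if it knows a *tube* around the planned trajectory that the true trajectory cannot leave. Theorem 1 of Zhao et al. [1] obtains such a tube from a robust control contraction metric (RCCM). The tube is computed offline and serves for all nominal trajectories. The delicate step in the proof is to differentiate the minimal Riemannian energy between the nominal and true states, since the minimizing path may be non-unique and may jump in time.

### A. Related Work

Integrating an infinitesimal estimate along a path of states is the basic idea of contraction analysis [2], [3]. Manchester and Slotine made it a design method through control contraction metrics (CCMs) [4] and extended it to $\mathcal L_2$ gains [5]. The path-integral controller and the dual variable $\eta=M\delta_x$ used below are theirs. The matrix inequalities of [1] extend the linear peak-to-peak conditions in [6].

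Three treatments of the energy derivative are relevant here. The first lets the minimizing path flow under the dynamics for a short time and then shrinks that time to zero. It is used in [1], and again in [7] and in the recent extension to Lie groups [8]. The second invokes the first-variation formula, with a Dini derivative on the cut locus [4, Sec. IV-A], [9]. It is remarked in [1], without details, that Dini derivatives would remove the cut-locus assumption. The third, used for related tube estimates in [10], [11], assigns a velocity to each point of the geodesic and differentiates the energy integral accordingly. This computation is the closest to ours.

In discrete time one can push the path through the one-step map, as de Jong and Lazar do [12]. It is also classical that the derivative of a locally Lipschitz Lyapunov function along a solution can be computed from an Euler step [13]. Our proof combines these two ideas.

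### B. Contribution

We give a self-contained proof of [1, Theorem 1] with the same controller, matrix inequalities and gain bound, and without the cut-locus assumption. The observation behind it is that the minimal energy is locally Lipschitz in its endpoints. A comparison path therefore only has to follow the two trajectories to first order, and such a path can be written down explicitly. The theorem is due to [1] and the separate ingredients are standard. The contribution is the shorter argument.

*Organization of the paper.* Section II fixes the setting, and Section III proves the theorem. Section IV compares the proof with earlier ones. It also gives a brief verification of the CCM comparison result [1, Theorem 2].

*Notations.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and set $\|y\|_{[0,T]}\triangleq\sup_{0\le t\le T}\|y(t)\|$. A signal belongs to $\mathcal L_{\infty e}$ if this is finite for all $T$. Further, $\langle X\rangle\triangleq X+X^\top$ and $\partial_VW\triangleq\sum_iV_i\,\partial W/\partial x_i$. A subscript $s$ denotes differentiation in $s$, and $(y_1;y_2)$ is a stacked column vector.

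## II. Problem Statement and Preliminaries

The plant is

$$
\dot x=F(x,u,w)\triangleq f(x)+B(x)u+B_w(x)w,\qquad z=g(x,u), \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^p$, $z\in\mathbb R^q$, and with $f,B,B_w,g$ of class $C^1$. A *solution* has a locally absolutely continuous state and satisfies the differential equation almost everywhere. This includes classical and piecewise $C^1$ solutions. A *target trajectory* $(x^\star,u^\star,w^\star,z^\star)$ is any solution of (1).

**Definition 1** (Universal $\mathcal L_\infty$ gain [1]). A tracking controller achieves the universal $\mathcal L_\infty$-gain bound $\alpha$ if there is a function $\beta\ge0$, vanishing on the diagonal, such that

$$
\|z-z^\star\|_{[0,T]}^2\le\alpha^2\|w-w^\star\|_{[0,T]}^2+\beta(x(0),x^\star(0)) \tag{2}
$$

for every target trajectory, every $w$ with $w-w^\star\in\mathcal L_{\infty e}$, every $T>0$, and every closed-loop solution on $[0,T]$.

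### A. Preliminaries

Let $A\triangleq\partial F/\partial x$, $C\triangleq\partial g/\partial x$ and $D\triangleq\partial g/\partial u$.

A *uniformly bounded metric* is a smooth symmetric matrix function $M$ with $a_1I\le M(x)\le a_2I$ for all $x$, where $0<a_1\le a_2$. Its dual $W\triangleq M^{-1}$ is then also uniformly bounded. Let $\Gamma(a,b)$ consist of the piecewise $C^1$ paths $c:[0,1]\to\mathbb R^n$ from $a$ to $b$, and set

$$
E(c)\triangleq\int_0^1c_s^\top M(c)\,c_s\,ds,\qquad E(a,b)\triangleq\inf_{c\in\Gamma(a,b)}E(c).
$$

The infimum is the squared Riemannian distance, as it is for the piecewise smooth paths of [1]. It is attained by the Hopf–Rinow theorem (see [4, Lemma 1]). These facts serve only to define the controller.

The proof uses one property of $E$: **it is locally Lipschitz on $\mathbb R^n\times\mathbb R^n$.** Indeed, traversing two paths in succession, in times $\theta$ and $1-\theta$, gives

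$$
E(a,b')\le \frac{E(a,b)}{\theta}+\frac{E(b,b')}{1-\theta}.
$$

Taking the infimum over $\theta\in(0,1)$ yields the triangle inequality for the symmetric function $\sqrt E$. A straight segment gives $E(b,b')\le a_2\|b-b'\|^2$. Hence

$$
\left|\sqrt{E(a,b)}-\sqrt{E(a',b')}\right|\le\sqrt{a_2}\,\big(\|a-a'\|+\|b-b'\|\big), \tag{3}
$$

and the square of a Lipschitz function is locally Lipschitz.

## III. Tube Certificates from One Euler Step

We first compute the derivative of the minimal energy, and then apply the result to the RCCM controller.

### A. Derivative of the minimal energy

**Lemma 1.** *Suppose that the curves $x^\star$, $x$ and the function $\mathcal E\triangleq E(x^\star,x)$ are differentiable at an interior time $t$. Let $\gamma$ be any path of minimal energy from $x^\star(t)$ to $x(t)$, and put $\eta\triangleq M(\gamma)\gamma_s$. Then every piecewise $C^1$ map $V:[0,1]\to\mathbb R^n$ with $V(0)=\dot x^\star(t)$ and $V(1)=\dot x(t)$ satisfies*

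$$
\dot{\mathcal E}(t)=\int_0^1\big(2\eta^\top V_s-\eta^\top\partial_VW(\gamma)\,\eta\big)\,ds. \tag{4}
$$

*Proof.* The endpoints of the path $\gamma+hV$ are within $o(h)$ of $x^\star(t+h)$ and $x(t+h)$. Since $E$ is locally Lipschitz and $\mathcal E(t)=E(\gamma)$,

$$
\mathcal E(t+h)-\mathcal E(t)\le E(\gamma+hV)-E(\gamma)+o(h). \tag{5}
$$

Divide by $h$ and let $h\to0$ from each side to obtain

$$
\dot{\mathcal E}(t)=\frac{d}{dh}\Big|_{h=0}E(\gamma+hV)=\int_0^1\big(2\gamma_s^\top MV_s+\gamma_s^\top(\partial_VM)\gamma_s\big)\,ds.
$$

Differentiation under the integral is allowed because the integrand and its $h$-derivative are continuous in $(s,h)$ on each of finitely many closed $s$-intervals. Substituting $\partial_VM=-M(\partial_VW)M$ gives (4). ∎

### B. The universal $\mathcal L_\infty$-gain bound

**Control law construction.** Let $K:\mathbb R^n\to\mathbb R^{m\times n}$ be continuous. At each time $t$, select any path $\gamma\in\Gamma(x^\star(t),x(t))$ of minimal energy and apply

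$$
u(t)=v(1),\qquad v(s)\triangleq u^\star(t)+\int_0^sK(\gamma(r))\,\gamma_s(r)\,dr. \tag{6}
$$

This is the controller of [1], with the path running from the target to the true state, as in the proof given there.

**Theorem 1** ([1, Theorem 1], without the cut-locus assumption). *Let $W$ be a uniformly bounded metric, let $Y:\mathbb R^n\to\mathbb R^{m\times n}$ be continuous, and let $\lambda,\mu,\alpha>0$. With $\dot W\triangleq\partial_{F(x,u,w)}W$, assume that for all $x,u,w$,*

$$
\Phi\triangleq\begin{bmatrix}\langle AW+BY\rangle-\dot W+\lambda W&B_w\\ B_w^\top&-\mu I_p\end{bmatrix}\le0, \tag{7}
$$

$$
\Psi\triangleq\begin{bmatrix}\lambda W&0&(CW+DY)^\top\\ 0&(\alpha-\mu)I_p&0\\ CW+DY&0&\alpha I_q\end{bmatrix}\ge0. \tag{8}
$$

*Use the controller (6) with $M=W^{-1}$ and $K=YW^{-1}$. Then, for every target trajectory, every $w$ with $w-w^\star\in\mathcal L_{\infty e}$, every closed-loop solution on $[0,T]$ and every $t\in[0,T]$,*

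$$
\|z(t)-z^\star(t)\|^2\le\alpha\mu\,\|w-w^\star\|_{[0,T]}^2+\alpha\lambda e^{-\lambda t}E(x^\star(0),x(0)). \tag{9}
$$

*In particular, the controller achieves the universal $\mathcal L_\infty$-gain bound $\alpha$, with $\beta=\alpha\lambda E$.*

*Proof.* The function $\mathcal E=E(x^\star,x)$ is absolutely continuous on $[0,T]$, being a locally Lipschitz function of absolutely continuous curves. Thus Lemma 1 applies at almost every time.

Fix $t$, and write $\tilde w=w(t)-w^\star(t)$ and $\tilde z=z(t)-z^\star(t)$. Take $\gamma$ and $v$ from (6) and let $\eta=M(\gamma)\gamma_s$, so that

$$
\gamma_s=W\eta,\qquad v_s=Y\eta,\qquad \int_0^1\eta^\top W\eta\,ds=\mathcal E(t).
$$

The path $s\mapsto(\gamma(s),v(s),w^\star(t)+s\tilde w)$ joins $(x^\star,u^\star,w^\star)(t)$ to $(x,u,w)(t)$. Evaluate all matrices along this path, and let $V(s)$ and $\zeta(s)$ be the values of $F$ and $g$ on it. Then $\dot W=\partial_VW$, and the chain rule gives

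$$
V_s=(AW+BY)\eta+B_w\tilde w,\qquad \zeta_s=(CW+DY)\eta.
$$

Evaluate the quadratic form of (7) on $(\eta;\tilde w)$ and integrate in $s$. For almost every $t$ we have $V(0)=\dot x^\star(t)$ and $V(1)=\dot x(t)$, so Lemma 1 gives

$$
\begin{aligned}
0&\ge\int_0^1\big(2\eta^\top V_s-\eta^\top\dot W\eta+\lambda\eta^\top W\eta-\mu\|\tilde w\|^2\big)\,ds\\
&=\dot{\mathcal E}+\lambda\mathcal E-\mu\|\tilde w\|^2.
\end{aligned} \tag{10}
$$

Do the same with (8) and the vector $(\eta;0;-\tilde z/\alpha)$. Since $\int_0^1\zeta_s\,ds=\tilde z$, for every $t$ we have

$$
\begin{aligned}
0&\le\int_0^1\Big(\lambda\eta^\top W\eta-\frac2\alpha\tilde z^\top\zeta_s+\frac1\alpha\|\tilde z\|^2\Big)\,ds\\
&=\lambda\mathcal E-\frac1\alpha\|\tilde z\|^2.
\end{aligned} \tag{11}
$$

Let $\bar w=\|w-w^\star\|_{[0,T]}$. By (10), the absolutely continuous function $e^{\lambda t}(\lambda\mathcal E(t)-\mu\bar w^2)$ is nonincreasing on $[0,T]$. Therefore

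$$
\lambda\mathcal E(t)\le\mu\bar w^2+\lambda e^{-\lambda t}\mathcal E(0),
$$

and (11) yields (9). The middle block of (8) gives $\mu\le\alpha$, so (2) follows. ∎

*Remark 1.* If $x(0)=x^\star(0)$ and $\|w-w^\star\|\le\bar w$ at all times, then (9) keeps $z(t)$ within distance $\sqrt{\alpha\mu}\,\bar w\le\alpha\bar w$ of $z^\star(t)$. This gives the tube of [1].

*Remark 2.* The regularity of the data is left implicit in [1], whose proof takes the input path $v$ to be smooth. Continuity of $Y$ suffices here. Neither proof establishes that closed-loop solutions exist for the possibly discontinuous feedback (6). They need not be unique either, and Theorem 1 applies to each of them.

## IV. Comparisons with Existing Approaches

### A. Earlier proofs

The table shows what replaces each step of the proof in [1]. The later proof in [8] uses the same flow and limiting argument.

| Step | Proof in [1] | Section III |
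|---|---|---|
| Matrix inequalities | Congruence to primal form, then a Schur complement | Used as stated |
| Comparison path | A family of ODE solutions, differentiated in its parameter, with mixed derivatives exchanged | $\gamma+hV$ |
| Energy inequality | Integration over a short interval, then a limit back to a derivative | The difference quotient (5) |
| Nonsmooth energy | Cut-locus assumption | The Lipschitz bound (3) |
| Output estimate | Pointwise bound with a disturbance term, then Cauchy–Schwarz | The identity (11) |

The Lipschitz bound is not an added cost, because the flow argument also needs an endpoint estimate. In [1], the path $c(t)$ evolves with inputs frozen at a time $t_i$, and the inequality $E(x^\star(t),x(t))\le E(c(t))$ is used for $t>t_i$. The endpoints of $c(t)$, however, need not be $x^\star(t)$ and $x(t)$.

For example, the system $\dot x=-x+u+w$, $z=x$ satisfies (7) and (8) with $W=1$, $Y=0$ and $\lambda=\mu=\alpha=1$. Take the zero target, $x(0)=0$, $w(t)=t$ and $t_i=0$. Then $E(c(t))=0$, whereas $x(t)=t-1+e^{-t}>0$ for $t>0$. The inequality is repaired by an error term like the one in (5). Once that term is allowed, solving the family of ODEs is unnecessary.

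The first-variation route uses the geodesic equation to turn the integral in (4) into boundary terms. To apply (7), which holds along the path, these must be turned back into an integral. Our proof makes neither conversion and does not treat the cut locus separately.

The computation in [10], [11] corresponds to the right-hand side of (4). A minimizing geodesic does not in general move with the assigned velocity $V$, so identifying that integral with $\dot{\mathcal E}$ requires an argument. Inequality (5) is that argument, and it does not require $E$ to be differentiable in its endpoints.

### B. CCM-based tubes

The second theorem of [1] says that the RCCM conditions can match the state-tube gain $\hat\alpha$ obtained from a nominal CCM by the method of [9]. For completeness we verify it by completing two squares. The scaling is the one found in [1].

**Theorem 2** ([1, Theorem 2]). *Let $\mathcal X\subseteq\mathbb R^n$, and suppose that $\sigma\triangleq\sup_{x\in\mathcal X}\|B_w(x)\|$ is finite and positive. Let a metric $\hat W$, a matrix function $\hat Y$ and a constant $\lambda>0$ satisfy the following on $\mathcal X$:*

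1. *$\underline\beta I\le\hat W\le\bar\beta I$, where $0<\underline\beta\le\bar\beta$;*
2. *$\langle A\hat W+B\hat Y\rangle-\partial_F\hat W+2\lambda\hat W\le0$ when $w=0$;*
3. *$\partial_b\hat W=\langle\frac{\partial b}{\partial x}\hat W\rangle$ for every column $b$ of $B$ and of $B_w$.*

*Then a positive multiple $(W,Y)$ of $(\hat W,\hat Y)$ satisfies (7) and (8) for all $x\in\mathcal X$ and all $u,w$, with $C=I$, $D=0$ and*

$$
\mu=\alpha=\hat\alpha\triangleq\frac\sigma\lambda\sqrt{\bar\beta/\underline\beta}.
$$

*Proof.* Take the multiple $\sigma/\sqrt{\bar\beta\underline\beta}$. Condition 1 becomes $\lambda W\ge(\sigma^2/\alpha)I$ and $W\le\alpha\lambda I$. By condition 3, the matrix in condition 2 does not depend on $(u,w)$. The upper left block of $\Phi$ is therefore at most $-\lambda W$, and the quadratic form of $\Phi$ at any $(\eta;d)$ is at most

$$
-\frac{\sigma^2}\alpha\|\eta\|^2+2\sigma\|\eta\|\|d\|-\alpha\|d\|^2=-\frac1\alpha\big(\sigma\|\eta\|-\alpha\|d\|\big)^2\le0.
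$$

The quadratic form of $\Psi$ at any $(\eta;d;y)$ is

$$
\lambda\eta^\top W\eta+2y^\top W\eta+\alpha\|y\|^2\ge\frac1\lambda(\lambda\eta+y)^\top W(\lambda\eta+y)\ge0.\qquad∎
$$

## V. Conclusion

The two RCCM conditions, each evaluated on one vector and integrated along a minimizing path, are exactly the energy inequality (10) and the output inequality (11). Identifying the first takes only an Euler step and the local Lipschitz continuity of the minimal energy. Together they give the tube certificate of [1] along every absolutely continuous closed-loop solution, however long it stays on the cut locus.
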